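# Admission Prices in Serial Monopoly at Every Level of Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under monopolistic pricing, each block leader posts the fee that maximizes the revenue of the current block. Penna and Schneider [6] study this mechanism with *quasi-patient* users, where a fraction $\delta$ of the pending transactions survives each round. Their main theorem bounds the minimum admission price from above only when $\delta$ exceeds a threshold, which is $11/12$ for linear demand and unit blocks. For continuous, strictly decreasing demand, with ties broken toward the lowest price, we give explicit lower and upper bounds for every $\delta\in(0,1)$. The upper bound is strictly smaller than theirs whenever theirs applies. Both bounds are attained, for every $\delta$, by suitable demand functions and block sizes. They also determine the exact value of $\delta$ up to which the dynamics collapse to the impatient case. For smooth demand with a nondegenerate revenue maximum and small $\delta$, we find the entire price sequence. For linear demand, block size at least $1$ and $\delta\le 0.6$, the minimum admission price is an explicit infinite product. Finally, we determine the exact worst-case welfare loss, which answers a question left open in [6].

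## 1 Introduction

When block space is plentiful, competition among users does little to sustain transaction fees. The monopolistic pricing mechanism of Lavi, Sattath and Zohar [4] responds by letting each block leader choose a price, which all included transactions pay. With impatient users, every leader chooses the same *monopolist price* $p_{mon}$. Nisan [5] showed that the outcome is very different if users wait indefinitely. Unserved demand builds up, prices fluctuate forever, and every bid above a lower *serial price* $p_{ser}$ is eventually served.

Penna and Schneider [6] connect these two cases by keeping a fraction $\delta$ of the pending transactions after each round. They study the *minimum admission price* $p_{map}$, the threshold above which a bid is served within bounded time. Their main theorem shows that $p_{map}$ is close to $p_{ser}$ when $\delta$ is close to $1$. For smaller $\delta$, it only places $p_{map}$ between $p_{ser}$ and $p_{mon}$. This leaves the following questions.

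> *For a given demand function, how patient must users be before the price moves at all? How low does it then go, how long does a low bid wait, and how much welfare is lost?*

### 1.1 Our Contributions

We assume throughout that the daily demand $Q$ is continuous and strictly decreasing, and that ties go to the lowest price. We also assume that the block size $s$ exceeds $q_{mon}=Q(p_{mon})$, since otherwise the price is constant. Let $R=p_{mon}q_{mon}$. Our analysis is based on the function

$$\Phi(p)=Q(p)-(1-\delta)R/p,\qquad p\in[p_{ser},p_{mon}].$$

Let $p_{low}$ be its largest maximizer, and define $p_{high}$ by $\delta Q(p_{high})=\Phi(p_{low})$. The main result (Theorem 2) gives the following for every $\delta\in(0,1)$.

- *Minimum admission price.* We have $p_{low}\le p_{map}\le p_{high}$. For large enough blocks, no narrower interval follows from the quantities that enter these bounds (Theorem 7).
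- *Exact collapse threshold.* The price stays at $p_{mon}$ forever if and only if $\delta\le\delta_c$, for an explicit $\delta_c$. If $Q$ is differentiable at $p_{mon}$, then $\delta_c=0$.
- *Waiting times.* Every price that is posted once is an admission price, and the longest wait for a given bid is the one that starts in the first round. The monopolist price recurs with bounded gaps.

More can be said under further assumptions on the demand.

- *Concave demand.* The bound $p_{low}$ is accurate up to an explicit error term (Theorem 3).
- *Smooth demand.* If the revenue curve is $C^2$ with negative second derivative at $p_{mon}$, and $\delta$ is small enough, then the price in round $t$ depends only on the largest power of two dividing $t$. This gives $p_{map}$ exactly (Theorem 4).
- *Linear demand.* For $Q(p)=1-p$, $s\ge1$ and $\delta\le0.6$, we obtain $p_{map}=\frac{1-\delta}{2}\prod_{k\ge0}(1+\delta^{2^k}/2)$. Moreover, $p_{map}$ is discontinuous in $\delta$ at a point of $[0.6,0.62)$ (Theorem 5).

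Finally, for integrable demand with $s/q_{mon}=\kappa$, the worst-case ratio of optimal to achieved welfare is exactly $1+\delta(1-1/\kappa)+(1-\delta)\ln\kappa$ (Theorem 6).

### 1.2 Related Work

*Monopolistic pricing mechanisms.* Lavi et al. [4] and Yao [7] analyze incentives in a single round. Nisan [5] introduces the repeated model. For $\delta=1$, he proves that $p_{map}=p_{ser}$ and that at least half of the optimal welfare is achieved.

The closest work is [6], whose main theorem is restated below as Theorem 1. We know of no later improvement of it. That paper also gives lower bounds on $p_{map}$, using a test that compares a candidate price with $p_{mon}$ [6, Theorem 3], and it discovers the collapse phenomenon. The test essentially yields the "if" half of our collapse criterion. The converse is new, as is the comparison with $p_{low}$ behind our lower bound. From [5, 6] we take the basic estimates on pent-up demand (Lemma 1), and the idea that a large backlog forces a price descent which cannot last forever.

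*Other models with waiting users.* Price cycles driven by an accumulation of low-value buyers go back to Conlisk, Gerstner and Sobel [2], who consider one forward-looking seller. Babaioff and Nisan [1] study the welfare of EIP-1559 with patient bidders, and Gafni and Yaish [3] study online scheduling with time discounts. These works concern different dynamics from the ones considered here.

## 2 Model

We use the model of [6], with $\delta\in(0,1)$ and block size $s>0$. Write $[x]_+=\max(x,0)$.

- *Daily demand.* In each round $t=1,2,\ldots$, a mass $Q(p)$ of new transactions is willing to pay at least $p$. The function $Q:[0,\infty)\to[0,\infty)$ is continuous, nonincreasing, and strictly decreasing where it is positive. We assume that $p\cdot\min(s,Q(p))$ attains a positive maximum $R$.
- *Total demand.* The leader of round $t$ faces $D_t=Q+\delta Z_{t-1}$, where $Z_0=0$.
- *Monopolist.* The posted price $p_t$ is the lowest maximizer of $p\cdot\min(s,D_t(p))$. The quantity sold is $q_t=D_t(p_t)$, and the revenue is $\mathrm{REV}_t=p_tq_t$.
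- *Pent-up demand.* What remains is $Z_t=[D_t-q_t]_+$.

**Key quantities.** Let $p_{mon}=p_1$ and $q_{mon}=q_1$, so that $R=p_{mon}q_{mon}$. Set

$$p_{ser}=R/s,\qquad q_{ser}=Q(p_{ser}),\qquad a_t=\frac{1-\delta^t}{1-\delta}.$$

If $q_{mon}=s$, then $p_{ser}=p_{mon}$ and the price never moves. We therefore assume $q_{mon}<s$.

**Definition 1.** A price $p$ is an *admission price* if there is an $n$ such that any $n$ consecutive rounds contain one with $p_t\le p$. The *minimum admission price* $p_{map}$ is the infimum of the admission prices. We write $\tau(p)$ for the first round with $p_t\le p$, and $\tau(p)=\infty$ if there is none.

**Remark 1.** The analysis in [6] also assumes consistent tie-breaking. If $p_{mon}$ is the only maximizer in round 1, our proof of Theorem 2 works with any fixed order of preference among prices.

The result that we improve is the following. Our proofs do not rely on it.

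**Theorem 1 (Theorem 2 in [6], restated).** *Let $\bar\delta_{ser}=1-\big(q_{ser}-Q(R/q_{ser})\big)/s$.*

1. *All prices lie in $[p_{ser},p_{mon}]$, and each equals $p_{mon}$ or is below its predecessor.*
2. *If $\delta>\bar\delta_{ser}$, then $p_{mon}$ is posted infinitely often and $p_{map}\le p_{ser}^{(\delta)}$, where $Q(p_{ser}^{(\delta)})=q_{ser}-(1-\delta)s$.*
3. *Each $p>p_{ser}$ is an admission price once $\delta$ is close enough to $1$.*

## 3 Upper and Lower Bounds on the Minimum Admission Price

**Definition 2.** Let $p_{low}$ be the largest maximizer of $\Phi(p)=Q(p)-(1-\delta)R/p$ on $[p_{ser},p_{mon}]$. Define $p_{high}$ and $\delta_c$ by

$$Q(p_{high})=\frac{\Phi(p_{low})}{\delta},\qquad \delta_c=\inf_{p_{ser}\le p<p_{mon}}\ \frac{R-pQ(p)}{R-p\,q_{mon}}.$$

Since $Q(p)\le R/p$ on $[p_{ser},p_{mon}]$ (Lemma 1), we have $\delta q_{mon}=\Phi(p_{mon})\le\Phi(p_{low})\le\delta Q(p_{low})$. Hence $p_{high}$ exists and lies in $[p_{low},p_{mon}]$.

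**Theorem 2.** *For every $Q$ and $s$ as in Section 2 and every $\delta\in(0,1)$, the following hold.*

1. *All prices lie in $[p_{low},p_{mon}]$, and each equals $p_{mon}$ or is below its predecessor. There is a $K=K(Q,s,\delta)$ such that any $K$ consecutive rounds contain one with price $p_{mon}$.*
2. *If $\tau(p)<\infty$, then any $\tau(p)$ consecutive rounds contain one with price at most $p$. In particular, $p_{map}=\inf_t p_t$.*
3. *We have $p_{low}\le p_{map}\le p_{high}$. For every $p\in(p_{high},p_{mon})$,*
$$\tau(p)\le K+\log_{1/\delta}\frac{Q(p_{low})-Q(p)}{Q(p_{high})-Q(p)}.$$
4. *If $\delta\le\delta_c$, then $p_t=p_{mon}$ for all $t$. If $\delta>\delta_c$, then $p_{map}\le p_{high}<p_{mon}$. If $Q$ is differentiable at $p_{mon}$, then $\delta_c=0$.*

*Proof Idea.* The full proof is in Appendix A.1. The demand between two prices never exceeds $1/(1-\delta)$ times its daily inflow, and it approaches this limit if none of it is served. Below $p_{low}$, even this limit does not pay for the price cut. Conversely, if the prices stay above some $p>p_{high}$, then the backlog eventually makes prices near $p_{low}$ permanently better than $p_{mon}$. This is impossible, because $p_{mon}$ keeps recurring. Item 2 holds because a low price empties the mempool above it. The dynamics then repeat their initial rounds until they reach that price again.

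Theorem 2 strengthens Theorem 1. By definition, $p_{low}\ge p_{ser}$. For $\delta>\bar\delta_{ser}$, evaluating $\Phi$ at $p_{ser}$ gives

$$Q(p_{high})\ \ge\ \frac{q_{ser}-(1-\delta)s}{\delta}\ >\ Q(p_{ser}^{(\delta)}).$$

Thus $p_{high}<p_{ser}^{(\delta)}$, and $p_{high}\to p_{ser}$ as $\delta\to1$. By Item 4, our upper bound is below $p_{mon}$ whenever $p_{map}$ is.

**Example 1.** Let $Q(p)=[1-p]_+$ and $s=1$. The upper bound of [6] is $\frac14+(1-\delta)$, valid for $\delta>11/12$. Their lower bound is $\max(\frac14,\frac{1-\delta}2)$ [6, Theorem 2 and Proposition 1]. Theorem 2 above gives

$$\frac{\sqrt{1-\delta}}{2}\le p_{map}\le\frac{\sqrt{1-\delta}}{1+\sqrt{1-\delta}}\quad\big(\delta\le\tfrac34\big),\qquad\quad \frac14\le p_{map}\le\frac1{4\delta}\quad\big(\delta\ge\tfrac34\big).$$

**Example 2.** Let $s=1$ and $0<\epsilon<\frac12$. The function $Q_\epsilon$ of [6] equals $\frac12+\epsilon-2\epsilon p$ on $[0,\frac12]$ and $1-p$ on $[\frac12,1]$. There, its collapse threshold is located between $1-2\epsilon$ and $1-\frac\epsilon2+\frac{\epsilon^2}{1+\epsilon}$. The ratio in Definition 2 equals $1-4\epsilon p$, so the threshold is exactly $1-2\epsilon$.

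## 4 Sharper Bounds and Exact Values

The results of this section are proved in Appendix A.2.

### 4.1 Concave demand

**Theorem 3.** *If $Q$ is concave on $[p_{ser},p_{mon}]$, then for every $\delta\in(0,1)$,*

$$0\ \le\ \frac1{p_{low}}-\frac1{p_{map}}\ \le\ \frac{2\delta\,(p_{mon}-p_{low})}{p_{mon}^2}.$$

It follows that $p_{map}-p_{low}\le2\delta(p_{mon}-p_{low})$ and that $p_{low}/p_{map}\ge1-2p_{low}/p_{mon}$. So $p_{low}$ is accurate to first order both when $\delta$ is small and when $p_{low}/p_{mon}$ is small. For $Q(p)=[1-p]_+$ and $s\ge1/(2\sqrt{1-\delta})$, we have $p_{high}\le\sqrt{1-\delta}$, and the theorem gives

$$\tfrac12\sqrt{1-\delta}\ \le\ p_{map}\ \le\ \tfrac12\sqrt{1-\delta}+2(1-\delta).$$

### 4.2 Smooth demand

Let $\nu(t)$ be the largest $k$ such that $2^k$ divides $t$. Put $z_k=\delta^{2^k}$ and $A_k=a_{2^k}$. Starting from $L_0=Q$, define

$$\pi_k=\operatorname*{arg\,max}_{p\in[p_{low},p_{mon}]}pL_k(p),\qquad L_{k+1}(p)=L_k(p)+z_kA_k\big(Q(p)-Q(\pi_k)\big).\tag{1}$$

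**Theorem 4.** *Suppose that $Q$ is $C^2$ near $p_{mon}$ and that $pQ(p)$ has negative second derivative at $p_{mon}$. For all sufficiently small $\delta>0$, the maximizers in (1) are unique and strictly decreasing, and*

$$p_t=\pi_{\nu(t)}\quad\text{for all }t\ge1.$$

*Consequently $p_{map}=\lim_k\pi_k$. Moreover, $\pi_k-p_{map}=O(\delta^{2^k})$.*

The prices are thus $\pi_0,\pi_1,\pi_0,\pi_2,\pi_0,\pi_1,\pi_0,\pi_3,\ldots$ This sequence is never periodic, and the infimum in Definition 1 is not attained.

### 4.3 An illustrative example

For linear demand, the recursion has a closed form and holds on an explicit range.

**Theorem 5.** *Let $Q(p)=[1-p]_+$ and $s\ge1$. There is a constant $\delta_0\in[0.6,0.62)$ with the following properties.*

1. *For $\delta\le\delta_0$, we have $p_t=\frac12\prod_{i<\nu(t)}\frac{1+z_i/2}{1+z_i}$ for all $t$, and*
$$p_{map}=P(\delta):=\frac{1-\delta}{2}\prod_{i\ge0}\Big(1+\frac{\delta^{2^i}}2\Big).$$
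2. *The minimum admission price is discontinuous at $\delta_0$:*
$$\liminf_{\delta\downarrow\delta_0}\ p_{map}=\tfrac12\sqrt{1-\delta_0}<P(\delta_0).$$

For instance, $P(\frac12)=0.36325\ldots$, which explains the value $0.363$ observed in simulations [6, Remark 4].

## 5 Social Welfare

Users are not strategic in this model. An included transaction therefore contributes its bid to the welfare, and an expired one contributes nothing. Assume $\int_0^\infty Q<\infty$. Integrating over price levels, as in [1, Lemma 2.6], the welfare of round $t$ and the optimal welfare per round are

$$\mathrm{SW}_t=\int_0^\infty\min(q_t,D_t(p))\,dp,\qquad \mathrm{OPT}=\int_0^\infty\min(s,Q(p))\,dp.$$

Indeed, no schedule includes more than $T\min(s,Q(p))$ transactions of value at least $p$ in $T$ rounds, and serving the best new arrivals attains this for all $p$. Let $\mathrm{SW}=\liminf_T\frac1T\sum_{t\le T}\mathrm{SW}_t$.

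**Theorem 6.** *Let $Q$ be integrable and $\kappa=s/q_{mon}$. Then*

$$\frac{\mathrm{OPT}}{\mathrm{SW}}\ \le\ 1+\delta\Big(1-\frac1\kappa\Big)+(1-\delta)\ln\kappa.$$

*For every $\delta\in(0,1)$ and $\kappa>1$, the right-hand side is the supremum of the ratio over all such instances.*

*Proof.* See Appendix A.2 for the bound and Appendix B for its tightness. ∎

Penna and Schneider ask how the welfare with quasi-patient users compares with the patient case. By Theorem 6, no constant-factor guarantee holds for any fixed $\delta<1$. A constant factor is guaranteed exactly when $(1-\delta)\ln\kappa$ stays bounded.

## 6 Conclusion and Future Work

We have bounded the minimum admission price at every level of patience and located the collapse exactly. We close by discussing tightness. In terms of admitted demand, Theorem 2 says that

$$\frac{Q(p_{low})-(1-\delta)R/p_{low}}{\delta}\ \le\ Q(p_{map})\ \le\ Q(p_{low}).$$

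For large enough blocks, every value in this interval occurs. The proof is in Appendix B.

**Theorem 7.** *Fix $\delta\in(0,1)$, prices $0<p^\circ<p_{mon}$ and a quantity $q_{mon}>0$. Let $R=p_{mon}q_{mon}$ and $u^\circ=R/p^\circ$. Fix $q^\circ$ with*

$$\delta q_{mon}+(1-\delta)u^\circ<q^\circ<u^\circ,$$

*and let $\bar x=(q^\circ-(1-\delta)u^\circ)/\delta$. For every $s\ge2u^\circ$ and $x\in[\bar x,q^\circ]$, there is a demand function with the given $p_{mon}$ and $q_{mon}$ such that*

$$p_{low}=p^\circ,\qquad Q(p_{low})=q^\circ,\qquad Q(p_{map})=x.$$

*For $x=\bar x$, it suffices that $s\ge\max(u^\circ,2q^\circ)$.*

The inequalities imposed on $(p^\circ,q^\circ)$ hold for $(p_{low},Q(p_{low}))$ in every instance without collapse. The last sentence of the theorem shows that $p_{high}$ can be attained even when $p_{low}=p_{ser}$.

We do not have a formula for $p_{map}$ for arbitrary $Q$ and $\delta$. Even for linear demand, its exact value for $\delta>\delta_0$ remains open. It would also be interesting to know what replaces $\Phi$ when patience depends on the bid.

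## References

1. Babaioff, M., Nisan, N.: On the welfare of EIP-1559 with patient bidders. arXiv:2502.20031 (2025)
2. Conlisk, J., Gerstner, E., Sobel, J.: Cyclic pricing by a durable goods monopolist. Quarterly Journal of Economics 99(3), 489–505 (1984)
3. Gafni, Y., Yaish, A.: Scheduling with time discounts. arXiv:2402.08549 (2024)
4. Lavi, R., Sattath, O., Zohar, A.: Redesigning Bitcoin's fee market. ACM Transactions on Economics and Computation 10(1) (2022). arXiv:1709.08881
5. Nisan, N.: Serial monopoly on blockchains. arXiv:2311.12731 (2023)
6. Penna, P., Schneider, M.: Serial monopoly on blockchains with quasi-patient users. arXiv:2405.17334 (2024)
7. Yao, A.C.-C.: An incentive analysis of some Bitcoin fee designs. arXiv:1811.02351 (2018)

## A Postponed Proofs

### A.1 Proof of Theorem 2

**High level intuition.** Lemma 1 collects basic facts from [5, 6], which we reprove for completeness. Lemma 2 gives the lower bound. Lemmas 3 and 4 show that low prices and the monopolist price both recur. The upper bound follows from the recurrence of the monopolist price.

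**Lemma 1.**

- (a) *Either $(p_t,q_t)=(p_{mon},q_{mon})$ or $p_t<p_{t-1}$. Also $p_{ser}\le p_t\le p_{mon}$ and $q_{mon}\le R/p_t\le q_t\le s$.*
- (b) *For $p\in[p_{ser},p_{mon})$, we have $Q(p)<R/p\le s$.*
- (c) *For $p<p'$, we have $Z_t(p)-Z_t(p')\le D_t(p)-D_t(p')\le a_t(Q(p)-Q(p'))$.*
- (d) *Let $p<p'$ and $1\le n\le t$. If $p_j\ge p'$ for all $t-n<j<t$, then $D_t(p)-D_t(p')\ge a_n(Q(p)-Q(p'))$.*

*Proof.* By induction, $D_t$ and $Z_t$ are continuous and nonincreasing.

(a) If $q_t>s$, a slightly higher price would earn more. So $q_t\le s$, and $D_t\ge Q$ gives $p_tq_t\ge R$. On $[p_{t-1},\infty)$ we have $D_t=Q$, and by induction this interval contains $p_{mon}$. Hence $p_t\ge p_{t-1}$ forces $(p_t,q_t)=(p_{mon},q_{mon})$. The remaining inequalities follow.

(b) For these prices, $p\min(s,Q(p))<R\le ps$.

(c), (d) Let $d_j=D_j(p)-D_j(p')$ and $g=Q(p)-Q(p')$. The difference $Z_j(p)-Z_j(p')$ lies in $[0,d_j]$, and equals $d_j$ if $p_j\ge p'$. Thus $d_1=g$ and $g\le d_{j+1}\le g+\delta d_j$, with equality on the right if $p_j\ge p'$. Both claims follow by induction. ∎

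**Lemma 2.** *For every $t$, we have $p_t\ge p_{low}$.*

*Proof.* Suppose that $p=p_t<p_{low}$. Since $p\ge p_{ser}$, we have $\Phi(p)\le\Phi(p_{low})$. Together with Lemma 1(c) and $\mathrm{REV}_t\ge R$, this gives

$$q_t-D_t(p_{low})<\frac{Q(p)-Q(p_{low})}{1-\delta}\le R\Big(\frac1p-\frac1{p_{low}}\Big)\le \mathrm{REV}_t\Big(\frac1p-\frac1{p_{low}}\Big).$$

As $q_t=\mathrm{REV}_t/p$, we obtain $p_{low}D_t(p_{low})>\mathrm{REV}_t$. Also $p_{low}\,s>pq_t=\mathrm{REV}_t$. So $p_{low}$ earns more than $p_t$, a contradiction. ∎

**Lemma 3.** *If $n=\tau(p)<\infty$, then any $n$ consecutive rounds contain one with price at most $p$.*

*Proof.* Let $m=p_n\le p$, so that $p_1,\ldots,p_n\ge m$. It suffices to show that each round $T$ with $p_T\le m$ is followed by another such round within $n$ steps. Suppose instead that $p_{T+1},\ldots,p_{T+n}>m$.

On $[m,\infty)$ we have $Z_T=0=Z_0$. Let $1\le j\le n$, and assume that $Z_{T+j-1}=Z_{j-1}$ on $[m,\infty)$. Then $D_{T+j}=D_j$ on this interval. Both $p_{T+j}$ and $p_j$ lie in it, so both are the lowest maximizer of the same function on $[m,\infty)$. Hence the two rounds have the same price and quantity, and $Z_{T+j}=Z_j$ on $[m,\infty)$. By induction, $p_{T+n}=p_n=m$, a contradiction. ∎

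**Lemma 4.** *There is a $K$ such that any $K$ consecutive rounds contain one with price $p_{mon}$.*

*Proof.* If the price is constant, take $K=1$. Otherwise, fix a posted price $b<p_{mon}$. By Lemma 1(b), the minimum $\gamma$ of $R/p-Q(p)$ on $[p_{ser},b]$ is positive. If $p_t\le b$, then $p_t<p_{t-1}$. Since $Z_{t-1}(p_{t-1})=0$, Lemma 1(a) and (c) give

$$\gamma\le q_t-Q(p_t)=\delta Z_{t-1}(p_t)\le\frac{\delta}{1-\delta}\big(Q(p_t)-Q(p_{t-1})\big).$$

Over consecutive rounds with price at most $b$, the right-hand sides sum to at most $\delta(q_{ser}-q_{mon})/(1-\delta)$. So the number of such consecutive rounds is bounded by a constant $N$. By Lemma 1(a), the round that ends such a stretch has price $p_{mon}$. By Lemma 3, we may take $K=\tau(b)+N$. ∎

*Proof of Theorem 2.* Item 1 follows from Lemmas 1(a), 2 and 4. Item 2 is Lemma 3.

For Item 3, the lower bound follows from Lemma 2. The upper bound is trivial if $p_{high}=p_{mon}$. Otherwise, let $p\in(p_{high},p_{mon})$, and let $\Lambda\ge0$ be the logarithm in the statement. By Lemma 4, there is a round $t$ with $p_t=p_{mon}$ and $\Lambda+1<t\le\Lambda+1+K$.

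Suppose that $p_1,\ldots,p_{t-1}\ge p$. Lemma 1(d) gives $D_t(p_{low})\ge Q(p)+a_t(Q(p_{low})-Q(p))$. By the definition of $p_{high}$, this can be rewritten as

$$(1-\delta)\Big(D_t(p_{low})-\frac R{p_{low}}\Big)\ \ge\ \delta\big(Q(p_{high})-Q(p)\big)-\delta^t\big(Q(p_{low})-Q(p)\big).$$

The right-hand side is positive because $t-1>\Lambda$. A price $y$ slightly above $p_{low}$ therefore satisfies $yD_t(y)>R$ and $ys>R$. This contradicts $\mathrm{REV}_t=R$. Hence $\tau(p)\le t-1\le\Lambda+K$. Letting $p\downarrow p_{high}$ and using Item 2 gives $p_{map}\le p_{high}$.

For Item 4, let $p\in[p_{ser},p_{mon})$. The inequality $\Phi(p)>\Phi(p_{mon})$ is equivalent to $\delta(R-pq_{mon})>R-pQ(p)$. If $\delta\le\delta_c$, no such $p$ exists. Then $p_{low}=p_{mon}$, and the price is constant by Item 1. If $\delta>\delta_c$, then $\Phi(p_{low})>\delta q_{mon}$, and so $p_{high}<p_{mon}$.

Finally, $p_{mon}$ is a local maximizer of $pQ(p)$ because $q_{mon}<s$. If $Q$ is differentiable there, then $R-pQ(p)=o(p_{mon}-p)$, whereas $R-pq_{mon}=q_{mon}(p_{mon}-p)$. Thus $\delta_c=0$. ∎

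### A.2 Remaining Proofs

*Proof of Theorem 3.* The first inequality is part of Theorem 2. For the second, let $\sigma(p)$ be the absolute value of the left derivative of $Q$ at $p\in(p_{ser},p_{mon}]$. Put

$$\bar x=Q(p_{high}),\qquad E=\delta\bar x\,(1-p_{high}/p_{mon}).$$

Lemma 1(b) gives $\sigma(p_{mon})\le q_{mon}/p_{mon}$, so concavity gives $\bar x\le2q_{mon}$. Since $p_{high}\ge p_{low}$, it is enough to prove $R/p_{low}\le R/p_{map}+E$.

*Step 1: $q_t\le R/p_t+E$ for all $t$.* Let $r\le t$ be the last round with price $p_{mon}$, so that $p_r>\cdots>p_t$. For $r\le j\le t$, let $e_j=D_j(p_t)-R/p_t$. We must show $e_t\le E$.

Since $\mathrm{REV}_r=R$, we have $D_r(p)\le R/p$ for $p>p_{ser}$, and by continuity also for $p=p_{ser}$. So $e_r\le0$. For $r\le j<t$,

$$e_{j+1}=\Phi(p_t)+\delta(e_j-q_j)\le\delta(e_j+\bar x-q_j).$$

If $q_j\ge\bar x$ for all these $j$, then $e_t\le0$. Otherwise, let $l<t$ be the last round with $q_l<\bar x$, and let $n=l-r+1$. Then $e_t\le[e_{l+1}]_+$ and

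$$e_{l+1}\le\delta\sum_{j=r}^l\delta^{l-j}(\bar x-q_j).$$

Iterating $Z_j\ge Q+\delta Z_{j-1}-q_j$ gives $0=Z_l(p_l)\ge\sum_{j=r}^l\delta^{l-j}(Q(p_l)-q_j)$. Therefore $e_{l+1}\le\delta a_n(\bar x-Q(p_l))$.

We have $Q(p_l)\le q_l<\bar x<s$, so $p_l>p_{high}$ and block $l$ is not full. By Lemma 1(d) and the optimality of $p_l$, every $y$ slightly below $p_l$ satisfies

$$y\big(q_l+a_n(Q(y)-Q(p_l))\big)\le p_lq_l.$$

Letting $y\uparrow p_l$ gives $a_np_l\sigma(p_l)\le q_l$. By concavity,

$$e_{l+1}\le\delta a_n\sigma(p_l)(p_l-p_{high})\le\delta q_l(1-p_{high}/p_l)\le E.$$

*Step 2: passing to the limit.* Let $m=p_{map}$. We may assume $m>p_{low}$. By Item 2 of Theorem 2, there is a sequence of rounds $t\to\infty$ along which $p_t\to m$ and $q_t$ converges to some $q\le s$. Step 1 gives $q\le R/m+E$, so it remains to show $q\ge R/p_{low}$.

This is clear if $q=s$, so suppose $q<s$. All prices are at least $m$, so Lemma 1(d) gives $D_t(y)\ge q_t+a_t(Q(y)-Q(m))$ for $y<m$. In the limit, the optimality of $p_t$ yields

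$$y\Big(q+\frac{Q(y)-Q(m)}{1-\delta}\Big)\le mq$$

for $y$ slightly below $m$. Hence $m\sigma(m)\le(1-\delta)q$. On the other hand, concavity and $\Phi(m)\le\Phi(p_{low})$ give

$$\sigma(m)\ge\frac{Q(p_{low})-Q(m)}{m-p_{low}}\ge\frac{(1-\delta)R}{m\,p_{low}}.$$

Thus $q\ge R/p_{low}$. ∎

Theorems 4 and 5 share the following lemma. Note that $A_{k+1}=(1+z_k)A_k$, so $L_k-A_kQ$ is constant.

**Lemma 5.** *Run recursion (1) with an interval $I=[b,p_{mon}]$, where $0\le b\le p_{low}$, in place of $[p_{low},p_{mon}]$. Suppose that the maximizers $\pi_k$ are unique and strictly decreasing, and that $L_k(\pi_k)\le s$ for all $k$. Let $\hat D_t$ and $\hat Z_t$ be the total and pent-up demand when $\pi_{\nu(t)}$ is posted in every round $t$. Define*

$$B_k=A_k[Q-Q(\pi_k)]_+,\qquad W_k=B_k+z_kB_{k+1}+z_kz_{k+1}B_{k+2}+\cdots.$$

*For a round $t$, let $k=\nu(t)$ and $t'=t-2^k$. Then:*

- (a) *$\hat D_t=\hat D_{2^k}+z_k\hat Z_{t'}$ and $\hat Z_t=B_k+z_k\hat Z_{t'}$.*
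- (b) *$\hat Z_{t'}\le W_{k+1}\le[Q-Q(\pi_{k+1})]_+/(1-\delta)$. The first inequality is strict at prices below $\lim_i\pi_i$.*
- (c) *If $t$ is the first round with $p_t\ne\pi_{\nu(t)}$, then $p=p_t$ satisfies*
$$p_{low}\le p<\pi_{k+1}\qquad\text{and}\qquad pL_k(p)+z_k\,p\,\hat Z_{t'}(p)\ge\pi_kL_k(\pi_k).\tag{2}$$

*If there is no round as in (c), then the $\pi_k$ agree with those defined in (1).*

*Proof.* (a) Let $T\ge0$ be a multiple of $2^k$. Then $\hat Z_T$ vanishes on $[\pi_k,\infty)$. For $1\le j<2^k$ we have $\nu(T+j)=\nu(j)<k$. By induction on $j$, rounds $T+j$ and $j$ sell the same quantity, and

$$\hat D_{T+j}=\hat D_j+\delta^j\hat Z_T\qquad(1\le j\le2^k).\tag{3}$$

We claim that $\hat D_{2^k}=L_k$ on $[0,\pi_k]$, and that $\pi_k$ is the unique maximizer of $p\hat D_{2^k}(p)$ on $I$. This is true for $k=0$. If it is true for $k$, then $\hat Z_{2^k}=B_k$, and (3) gives $\hat D_{2^{k+1}}=\hat D_{2^k}+z_kB_k$. This function equals $L_{k+1}$ on $[0,\pi_k]$ and $\hat D_{2^k}$ on $[\pi_k,\infty)$. So the prices of $I$ above $\pi_k$ earn less than $\pi_k$, and the claim holds for $k+1$. Part (a) now follows from (3) with $T=t'$.

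(b) Since $A_i=(1-z_i)/(1-\delta)$, the sum $A_k+z_kA_{k+1}+z_kz_{k+1}A_{k+2}+\cdots$ telescopes to $1/(1-\delta)$ for every $k$. This proves the second inequality. It follows that $(1-z_k)W_{k+1}\le B_k$, and hence $W_{k+1}\le B_k+z_kW_{k+1}=W_k$.

Either $t'=0$ or $\nu(t')\ge k+1$. So (a) and induction on $t$ give $\hat Z_{t'}\le W_{k+1}$ and $\hat Z_t\le W_k$. Below $\lim_i\pi_i$ we have $\hat Z_0=0<W_{k+1}$, and the same induction gives strict inequalities.

(c) In this round $D_t=\hat D_t$, and the price $\pi_k$ earns $\pi_kL_k(\pi_k)$. By Theorem 2, $p_t\in[p_{low},p_{mon}]\subseteq I$. On $[\pi_{k+1},p_{mon}]$ we have $\hat D_t=\hat D_{2^k}$, so every other price there earns less than $\pi_k$. Hence $p_t<\pi_{k+1}$, and the optimality of $p_t$ gives (2).

If there is no such round, then every $\pi_k$ is posted and so lies in $[p_{low},p_{mon}]$. ∎

*Proof of Theorem 4.* From $\Phi(p_{low})>0$ we get $R/p_{low}-Q(p_{low})<\delta s$. By Lemma 1(b), $p_{low}\to p_{mon}$ as $\delta\to0$. Let

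$$I=\big[\min(p_{low},\,p_{mon}-\sqrt\delta),\ p_{mon}\big].$$

Below, $o(1)$ refers to $\delta\to0$ and is uniform in $k$ and on $I$.

Let $r_k(p)=pL_k(p)$ and $c=-r_0''(p_{mon})>0$. Since $r_0'(p_{mon})=0$ and $1\le A_k\le1/(1-\delta)$, on $I$ we have

$$r_k''=A_kr_0''=-(1+o(1))\,c,\qquad -pQ'(p)=(1+o(1))\,q_{mon}.$$

In particular, each $r_k$ is strictly concave on $I$. If $r_k'(\pi_k)=0$, then $r_{k+1}'(\pi_k)=z_kA_k\pi_kQ'(\pi_k)<0$. So $r'_{k+1}$ vanishes at $\pi_{k+1}=\pi_k-h_k$, where

$$h_k=(1+o(1))\,z_kq_{mon}/c.$$

These points stay in $I$ because $\sum_kz_k=O(\delta)$. Also, $L_k(\pi_k)=-A_k\pi_kQ'(\pi_k)=(1+o(1))q_{mon}<s$. Thus Lemma 5 applies.

Let $p=\pi_{k+1}-y\in I$ with $y>0$. Using $(h_k+y)^2\ge4h_ky$, we get

$$r_k(\pi_k)-r_k(p)=(1+o(1))\,\frac c2\,(h_k+y)^2\ge(2+o(1))\,z_kq_{mon}\,y.$$

Lemma 5(b) gives $z_kp\hat Z_{t'}(p)\le(1+o(1))z_kq_{mon}y$. So (2) cannot hold for small $\delta$, and $p_t=\pi_{\nu(t)}$ for all $t$. Finally, $\pi_k-p_{map}=\sum_{i\ge k}h_i=O(z_k)$. ∎

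*Proof of Theorem 5.* Let $\delta\le0.62$ and $I=[0,\frac12]$. By induction,

$$L_k(p)=A_k(2\pi_k-p),\qquad \pi_k=\frac12\prod_{i<k}\frac{1+z_i/2}{1+z_i},\qquad L_k(\pi_k)=\frac12\prod_{i<k}\Big(1+\frac{z_i}2\Big).$$

As $\sum_iz_i<1.2$, the last quantity is below $e^{0.6}/2<1\le s$. So Lemma 5 applies. The $\pi_k$ decrease to $P(\delta)$. The function $P$ is decreasing, because each factor of $\pi_k$ is.

A superscript $z$ will denote a quantity computed with $z$ in place of $\delta$. For $y\in[0,\pi_1^z]$, define

$$f_z(y)=1-y+zW_1^z(y),\qquad H_z(y)=yf_z(y)-\tfrac14.$$

The function $f_z$ is convex, and $H$ is jointly continuous. Call $z$ *good* if $H_z\le0$ on $[0,\pi_1^z]$.

For $z=z_k$ we have $\pi_{k+i}=2\pi_k\pi_i^z$ and $A_{k+i}=A_kA_i^z$. Writing $p=2\pi_ky$, we get

$$pL_k(p)+z_kpW_{k+1}(p)-\pi_kL_k(\pi_k)=4A_k\pi_k^2\,H_{z_k}(y).$$

By Lemma 5(b), condition (2) therefore implies

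$$H_{z_k}(y)\ge0,\quad\text{with strict inequality if }y<P(z_k).\tag{4}$$

*Step 1: $H_z<0$ on $[\pi_2^z,\pi_1^z]$ for $z\le0.62$, and on all of $[0,\pi_1^z]$ for $z\le0.6$.* We use the inequality $y(C-\alpha y)\le C^2/(4\alpha)$ for $\alpha>0$. On $[\pi_2^z,\pi_1^z]$ we have $f_z(y)=1+\frac z2+\frac{z^2}4-(1+z+z^2)y$, and

$$(1+z+z^2)-\Big(1+\frac z2+\frac{z^2}4\Big)^2=\frac{z^2(4-4z-z^2)}{16}>0.$$

On $[0,\pi_2^z]$, the bound $W_2^z(y)\le(\pi_2^z-y)/(1-z)$ gives $f_z(y)\le C-y/(1-z)$, where

$$C=1+\frac z2+\frac{z^2}4+\frac{z^3(2+z)(2+z^2)}{8(1-z^4)}.$$

Expanding, we find

$$\frac1{1-z}-C^2=\frac{z^2\,(16-16z-4z^2-24z^4-16z^6-16z^7-16z^8-4z^9-z^{10})}{64(1-z^4)^2}.$$

The polynomial in parentheses is decreasing for $z>0$ and exceeds $0.3$ at $z=0.6$. This completes Step 1.

*Step 2: $z=0.62$ is not good.* Dropping the positive parts in $W_1^z$ gives $f_z(y)\ge S-y/(1-z)$, where

$$S=1+\sum_{k\ge1}z^{2^k-1}A_k^z\pi_k^z>1+0.4061+0.1861+0.0295+0.0006=1.6223.$$

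At $y=0.308$, this yields $yf_z(y)>0.25002$.

*Step 3: if $z\in[0.6,0.62]$ is good and $H_z(y)=0$, then $y=\frac12\sqrt{1-z}<P(z)$.* By Step 1, $0<y<\pi_2^z$. Let $-\alpha$ be the left derivative of $f_z$ at $y$. By convexity, $w\,(f_z(y)-\alpha(w-y))\le wf_z(w)\le\frac14$ for $w$ near $y$, with equality at $w=y$. Hence $f_z(y)=\alpha y$, and so $\alpha y^2=\frac14$.

Since $y<\pi_2^z$, we have $\alpha\ge1+z+\cdots+z^6>2.43$, and thus $y<0.321$. The first four factors of the infinite product give $P(z)\ge P(0.62)>0.322$. So $y<P(z)$, where $\alpha=1/(1-z)$. This completes Step 3.

Let $\delta_0$ be the infimum of the set of $z$ that are not good. This set is open, so $\delta_0$ is good. By Steps 1 and 2, $0.6\le\delta_0<0.62$. If $\delta\le\delta_0$, then every $z_k$ is good, and Steps 1 and 3 rule out (4). This proves Item 1.

For Item 2, take parameters $\delta_n\downarrow\delta_0$ that are not good and are at most $0.62$. Let $y^*=\frac12\sqrt{1-\delta_0}>\frac14$. By continuity and Step 3, every sequence $y_n$ with $H_{\delta_n}(y_n)\ge0$ converges to $y^*$.

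Choose $y_n$ with $H_{\delta_n}(y_n)>0$, and consider $\delta=\delta_n$ for $n$ so large that $y_n>\frac14$. By Lemma 5(a), the functions $\hat Z_{2^j-2}$ are the partial sums of $W_1$. Hence $\hat D_{2^j-1}(y_n)\to f_{\delta_n}(y_n)$ as $j\to\infty$. For large $j$, the price $y_n$ would therefore earn more than $\frac14$ in round $2^j-1$, whereas $\pi_0$ earns $\frac14$.

So there is a first round $t$ with $p_t\ne\pi_{\nu(t)}$. We have $z_k<0.6$ for $k\ge1$, so (4) and Step 1 force $\nu(t)=0$ and $H_{\delta_n}(p_t)\ge0$. These prices $p_t$ therefore tend to $y^*$ as $n\to\infty$. By Theorem 2, they bound $p_{map}$ from above, and $p_{map}\ge p_{low}=\frac12\sqrt{1-\delta}$ for all $\delta\le\frac34$. Hence the lower limit equals $y^*$, and $y^*<0.317<P(\delta_0)$. ∎

*Proof of the bound in Theorem 6.* Let $C=s-q_{mon}$. We use the truncated backlog $w_t(p)=\min(Z_t(p),C)$ as a potential. Define

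$$\ell_t(p)=\min(s,Q(p))-\min(q_t,D_t(p))-\delta\big(w_t(p)-w_{t-1}(p)\big).$$

We distinguish two cases.

1. Suppose $Z_t(p)\le C$. Since $Q-\min(q_t,D_t)=Z_t-\delta Z_{t-1}$ and $w_{t-1}\le Z_{t-1}$, we get $\ell_t(p)\le(1-\delta)Z_t(p)$.
2. Suppose $Z_t(p)>C$. Then $w_t(p)\ge w_{t-1}(p)$ and $D_t(p)>q_t$, so $\ell_t(p)\le s-q_t\le C$.

In both cases, $\ell_t(p)\le C$. For $p>\mathrm{REV}_t/s$, the optimality of $p_t$ gives $D_t(p)\le\mathrm{REV}_t/p<s$. Then the first case applies, and $\ell_t(p)\le(1-\delta)[\mathrm{REV}_t/p-q_t]_+$.

Let $h(x)=\ln x-1+1/x$, which is increasing for $x\ge1$. Integrating over $p$ gives

$$\int_0^\infty\ell_t\ \le\ \mathrm{REV}_t\Big(\frac Cs+(1-\delta)\,h(s/q_t)\Big)\ \le\ \mathrm{REV}_t\cdot G,$$

where

$$G=1-\frac1\kappa+(1-\delta)h(\kappa)=\delta\Big(1-\frac1\kappa\Big)+(1-\delta)\ln\kappa.$$

We have $\mathrm{REV}_t\le\mathrm{SW}_t$, $w_0=0$ and $\int_0^\infty w_T\le Cp_{mon}$. Summing over $t\le T$ therefore yields

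$$T\cdot\mathrm{OPT}\le(1+G)\sum_{t\le T}\mathrm{SW}_t+\delta Cp_{mon}.$$

Dividing by $T$ and letting $T\to\infty$ proves the bound. ∎

## B Tightness of the Bounds

*Proof of tightness in Theorem 6.* We modify the standard equal-revenue curve. Let $s=\kappa$ and $\eta\in(0,1)$. Set $Q(p)=\delta+(1-\delta)/p$ on $[1/\kappa,1]$. Extend $Q$ continuously with slope $-1/\eta$ on $[0,1/\kappa]$ and on $[1,1+\eta]$, and by zero afterwards.

Then $p_{mon}=q_{mon}=R=1$, and $\Phi$ is constant on $[p_{ser},p_{mon}]$. Hence $p_{low}=p_{mon}$, and the price never moves. So $\mathrm{SW}=1+\eta/2$, while

$$\lim_{\eta\to0}\mathrm{OPT}=1+\int_{1/\kappa}^1\Big(\delta+\frac{1-\delta}p\Big)dp=1+\delta\Big(1-\frac1\kappa\Big)+(1-\delta)\ln\kappa.\qquad∎$$

*Proof of Theorem 7.* We describe prices by the coordinate $u=R/p$, and view $Q$, $D_t$ and $\Phi$ as functions of $u$. The range $[p_{ser},p_{mon}]$ becomes $[q_{mon},s]$. The revenue at $u$ is $R\min(s,D_t)/u$, and $\Phi=Q-(1-\delta)u$.

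Define

$$u_0=u^\circ-\frac{q^\circ-x}{1-\delta}=\frac{x-\delta\bar x}{1-\delta},\qquad d_j=q_{mon}+a_j(x-q_{mon}).$$

Since $q_{mon}<\bar x\le x\le q^\circ$, we have $d_1=x\le u_0\le u^\circ$ and $\lim_jd_j>u_0$. Let $n\ge2$ be the first index with $d_n>u_0$. Then

$$d_n=x+\delta(d_{n-1}-q_{mon})<2u_0\le s.$$

If $x=\bar x$, then $u_0=\bar x<q^\circ$, so this also holds under the weaker assumption on $s$.

*Case $x<q^\circ$.* Here $u_0<u^\circ$. Choose $v\in(u_0,u^\circ)$ so close to $u_0$ that $\rho=d_n/v$ satisfies

$$\rho>1\qquad\text{and}\qquad\rho\,(u^\circ-v)>u^\circ-u_0.$$

Let $Q$ be piecewise affine in $u$ through the points $(q_{mon},q_{mon})$, $(v,x)$ and $(u^\circ,q^\circ)$, with slope $(1-\delta)/2$ on $[u^\circ,s]$. For prices above $p_{mon}$, let $Q(p)=q_{mon}[2-p/p_{mon}]_+$. For prices below $p_{ser}$, take any continuous, strictly decreasing extension.

We have $Q<u$ on $(q_{mon},s]$, so $p_{mon}$ is the monopolist price. At the three points above, $\Phi$ equals

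$$\delta q_{mon},\qquad \delta\bar x-(1-\delta)(v-u_0),\qquad \delta\bar x,$$

and it decreases beyond $u^\circ$. Thus $p_{low}=p^\circ$. By Theorem 2, only coordinates in $[q_{mon},u^\circ]$ are posted.

We claim that $v$ is posted in the rounds divisible by $n$, and $p_{mon}$ in all other rounds. Assume this holds before round $t$, and let $t\equiv j\pmod n$ with $1\le j\le n$. Then $D_t$ is affine on $[q_{mon},v]$ and on $[v,u^\circ]$. It equals $q_{mon}$ at $u=q_{mon}$ and $d_j$ at $u=v$. By Lemma 1(c), it is less than $d_j+u^\circ-u_0$ at $u^\circ$.

- If $j<n$, then $d_j\le u_0$, so $D_t-u$ is negative at $v$ and at $u^\circ$. It is then negative on $(q_{mon},u^\circ]$, and $p_{mon}$ is posted.
- If $j=n$, then $D_t-\rho u$ vanishes at $v$ and is negative at $q_{mon}$ and at $u^\circ$. Since $d_n<s$, the coordinate $v$ is the unique optimum.

This proves the claim, and so $Q(p_{map})=x$.

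*Case $x=q^\circ$.* Use the same construction without the point $(v,x)$. Again $p_{low}=p^\circ$. As long as only $p_{mon}$ has been posted, $D_t$ is affine on $[q_{mon},u^\circ]$, with value $d_t$ at $u^\circ=u_0$. So $p_{mon}$ is posted until the first round $t\le n$ with $d_t\ge u^\circ$. In that round, $D_t/u$ is nondecreasing on $[q_{mon},u^\circ]$ and $d_t<s$, so $p^\circ$ is posted. By Theorem 2, $p_{map}=p^\circ$. ∎
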